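# Short Proofs for Offline and Online Nonlinear Inverse Differential Games with Known Cost and Value Function Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give short, self-contained proofs of the two main theorems of Karg, Varga and Hohmann on nonlinear Inverse Differential Games (IDG). As in their work, the dynamics are known, the control weights are diagonal, and the state costs and value functions are linear combinations of known basis functions. For data of maximal rank, one projection identity yields the offline solution sets and their uniqueness criterion. Elements that fulfill the optimality side condition of the original theorem reproduce the observed trajectories. The same projection decouples the online error dynamics. If the strategy regressor is persistently exciting and the cost regressor is so on the span of its possible values, the online estimates converge to an element of the offline set. We also obtain an exponential rate and an explicit sufficient test for the side condition. Where the original statements allow two readings, scalar examples show that the reading we do not prove is false.

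**Index Terms.** Inverse Differential Games, Inverse Optimal Control, Hamilton-Jacobi-Bellman Equations, Persistent Excitation

## I. Introduction

Inverse Optimal Control, which goes back to Kalman [2], asks for cost functions under which an observed behavior is optimal. Inverse Differential Games (IDG) pose this question for several players acting on one system. The observed Ground Truth (GT) trajectories stem from a feedback Nash equilibrium (FNE), and a cost function is sought for each player. Since many cost functions explain the same data, the natural answer is a solution set.

For linear-quadratic games, solution sets were derived in [3], and recent extensions treat descriptor systems [4] and multiplicative noise [5]. Online convergence to an equivalent cost function is shown in [6] for a single linear-quadratic player. For nonlinear games, the Bayesian estimator in [7] fits the Hamilton-Jacobi-Bellman (HJB) equations together with their stationarity conditions.

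The work closest to ours, and the source of the method studied here, is by Karg, Varga and Hohmann [1]. They first identify the FNE strategies and then fit the HJB equations. Their Theorem 1 describes the resulting offline solution sets, and their Theorem 2 states that an online gradient scheme converges to an element of these sets. We know of no other proofs of these theorems. The offline proof in [1] passes through two lemmas, three quadratic programs and a case distinction. The online proof imports stability results from [8] and [9] and analyzes two coupled error systems. It also replaces the strategy estimates by their limits after a finite time and infers convergence from vanishing derivatives, both of which need further justification.

Our proofs start from one observation: *for data of maximal rank, the kernel of the offline data matrix is orthogonal to the regressor at every state.* Offline, the solution set is therefore a translate of this kernel. This covers both identification steps and both rank cases without any optimization problem (Section III). Online, splitting the error along this same kernel makes the coupling terms vanish identically, and one elementary lemma handles both adaptation laws, including their transient interaction (Section IV). No result from [1] or from adaptive control theory is invoked. Section V explains why the statements must be read as we read them.

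The tools are classical. Lemma 1 rests on the general solution of a linear system [10], and Lemma 2 is a completion of squares as in [11]. The window estimate in Lemma 3 is the standard one for gradient estimators, see [12], [13]. Splitting parameter errors into excited and unexcited parts is also well established [9], [14], [15], and our online excitation condition is of the type called partial persistent excitation in [14]. Our contribution is the reduction of both theorems to these tools.

## II. Problem Formulation

Consider players $i\in\mathcal N=\{1,\dots,N\}$ with feedback strategies $u_i=\mu_i(x)\in\mathbb R^{p_i}$ and the dynamics

$$\dot x=f_\mu(x):=f(x)+\sum_{j=1}^N G_j(x)\mu_j(x).\tag{1}$$

Here $f$ and $G_j$ are $C^1$ on a neighborhood $\mathcal X\subset\mathbb R^n$ of the origin, and $f(0)=0$. Admissible combinations $\mu=\operatorname{col}(\mu_1,\dots,\mu_N)$ are $C^1$, vanish at the origin, and drive every state of $\mathcal X$ to the origin within $\mathcal X$. Player $i$ minimizes

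$$J_i^\mu(x_0)=\int_{t_0}^\infty \alpha_i^\top(\mu\odot\mu)+\beta_i^\top\psi_i\;\mathrm dt,\tag{2}$$

where $\odot$ is the entrywise product. The vector $\alpha_i$ lists the entries of the diagonal control weights $R_{i1},\dots,R_{iN}$, and $R_{ii}=\operatorname{diag}(r_{ii,1},\dots,r_{ii,p_i})$.

*Definition 1:* A strategy $\mu_i$ is a *best response* to the strategies of the other players if it minimizes $J_i^\mu(x_0)$ for all $x_0\in\mathcal X$ among the admissible choices of player $i$. An admissible $\mu$ is an *FNE* if every $\mu_i$ is a best response.

We need only the following part of the setting in [1, Section II and Assumptions 1–4].

*Assumption 1:* The functions $f$, $G_i$, $\psi_i\in C^1$ and $\phi_i\in C^2$ are known. The GT game has parameters $\alpha_i^*,\beta_i^*$ with $R_{ii}^*\succ0$ and an FNE $\mu^*$. Its value functions $V_i^*=\theta_i^{*\top}\phi_i$ fulfill on $\mathcal X$ the coupled HJB equations

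$$\nabla V_i^{*\top}f_{\mu^*}+\alpha_i^{*\top}(\mu^*\odot\mu^*)+\beta_i^{*\top}\psi_i=0,\tag{3}$$

$$2R_{ii}^*\mu_i^*+G_i^\top\nabla V_i^*=0.\tag{4}$$

*Problem 1 (Offline IDG Problem):* Given demonstrated trajectories of $\mu^*$, find parameters $(\alpha_i,\beta_i)$, $i\in\mathcal N$, whose game has an FNE that reproduces them.

*Problem 2 (Online IDG Problem):* Find such parameters by adapting estimates to the current measurements $x^*(t)$ and $u^*(t)=\mu^*(x^*(t))$.

Both problems are solved once $\mu^*$ itself is an FNE of the estimated game, because the $C^1$ system (1) has unique trajectories. If that game has only one FNE, as is presupposed for the games in [1], then this FNE is $\mu^*$.

## III. Offline Solution Sets Based on a Projection Identity

In this section, we state the projection identity, recall the two steps of the offline method, and apply the identity to each step.

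### A. Solution Sets

Let $A(x)$ be a matrix function and $b(x)$ a vector function on $\mathcal X$. Stack their values at finitely many points into $M$ and $z$. We call the points *saturating* if no further point of $\mathcal X$ increases $\operatorname{rank}M$. Both steps of the method use the formula

$$v(w)=(M^\top M)^+M^\top z+\Pi w,\qquad \Pi=I-(M^\top M)^+M^\top M.\tag{5}$$

Here $(\cdot)^+$ is the Moore-Penrose inverse, so $\Pi$ is the orthogonal projector onto $\ker M^\top M=\ker M$.

*Lemma 1:* If $b(x)=A(x)v^*$ on $\mathcal X$ and the points are saturating, then

$$\{v(w):w\text{ arbitrary}\}=v^*+\ker M=\{v:A(x)v=b(x)\ \ \forall x\in\mathcal X\}.$$

*Proof:* Inserting $z=Mv^*$ into (5) gives $v(w)=v^*+\Pi(w-v^*)$, which proves the first equality. By saturation, every row of every $A(x)$ lies in the row space of $M$. Thus $M(v-v^*)=0$ if and only if $A(x)(v-v^*)=0$ for all $x$. ∎

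**Step 1 (strategies).** Let $\phi_i^{(-r)}$ collect the basis functions with $G_i^\top\nabla\phi_{i,k}\equiv0$, let $\phi_i^{(r)}$ collect the others, and split $\theta_i^*$ accordingly. Let $A_i(x)$ be the block diagonal matrix whose $j$-th block is the $j$-th row of $-\frac12G_i^\top(\partial\phi_i^{(r)}/\partial x)^\top$. Read row by row, (4) says

$$\mu_i^*(x)=A_i(x)\bar\theta_i^*,\qquad \bar\theta_i^*=\operatorname{col}\big(\theta_i^{(r)*}/r_{ii,1}^*,\;\dots,\;\theta_i^{(r)*}/r_{ii,p_i}^*\big).\tag{6}$$

The method stacks $A_i$ at sampled states of the demonstrations into $M_{u_i}$ and applies (5) with the measured controls. It sets $\hat{\bar\theta}_i=v(0)$ and $\hat\mu_i=A_i\hat{\bar\theta}_i$.

Player $i$ is in *Case 1* if $M_{u_i}$ has full column rank, and in *Case 2* otherwise. In Case 1, the method also averages the normalized blocks $\hat{\bar\theta}_{i,j}$ of $\hat{\bar\theta}_i$:

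$$\hat\theta_i^{(r)}=\frac1{p_i}\sum_{j=1}^{p_i}\frac{\hat{\bar\theta}_{i,j}}{\|\hat{\bar\theta}_{i,j}\|}.\tag{7}$$

As in [1], every use of (7) presupposes $\theta_i^{(r)*}\ne0$.

**Step 2 (cost functions).** Value functions are sought in the form $V=V_i^0+\vartheta^\top\chi_i$, where $V_i^0$, $\chi_i$ and a scaling factor $c_i$ are given by

$$(V_i^0,\ \chi_i,\ c_i)=\begin{cases}\big(\hat\theta_i^{(r)\top}\phi_i^{(r)},\ \ \phi_i^{(-r)},\ \ 1/\|\theta_i^{(r)*}\|\big)&\text{in Case 1},\\[2pt] \big(0,\ \ \phi_i,\ \ 1\big)&\text{in Case 2}.\end{cases}$$

The *decoupled HJB equation*

$$\nabla V^\top f_{\hat\mu}+\alpha_i^\top(\hat\mu\odot\hat\mu)+\beta_i^\top\psi_i=0\tag{8}$$

then reads $m_i(x)^\top\eta=z_i(x)$, with $\eta=\operatorname{col}(\alpha_i,\beta_i,\vartheta)$ and

$$m_i=\operatorname{col}\Big(\hat\mu\odot\hat\mu,\ \psi_i,\ \frac{\partial\chi_i}{\partial x}f_{\hat\mu}\Big),\qquad z_i=-\nabla V_i^{0\top}f_{\hat\mu}.\tag{9}$$

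Stack $m_i^\top$ at chosen points of $\mathcal X$ into $M_i$, stack $z_i$ likewise, and form $v_i(w)$ and $\Pi_i$ by (5). With $L_i\eta=(\alpha_i,\beta_i)$, define

$$\mathcal S_i=\{L_iv_i(w):w\text{ arbitrary}\}.$$

This is formula (25) of [1] in Case 1 and formula (26) in Case 2. In [1, Theorem 1], the vector $w$ is further restricted by requiring (8) to be necessary and sufficient for a unique optimal control solution. We record this hypothesis separately.

*Definition 2:* A pair $(\alpha_i,\beta_i)$ fulfills the *side condition* if solvability of (8) on $\mathcal X$ is necessary and sufficient for $\hat\mu_i$ to be the unique best response, under these parameters, to $\hat\mu_j$, $j\ne i$.

*Assumption 2 ([1, Assumption 5]):* The sampled states defining each $M_{u_i}$ are saturating.

*Assumption 3 ([1, Assumption 6]):* The points defining each $M_i$ are saturating.

*Theorem 1 (cf. [1, Theorem 1]):* Let Assumptions 1–3 hold. Then $\hat\mu=\mu^*$, and the following holds in both cases.

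1. $\mathcal S_i=c_i(\alpha_i^*,\beta_i^*)+L_i\ker M_i$.
2. $\mathcal S_i$ consists of the single element $c_i(\alpha_i^*,\beta_i^*)$ if and only if $L_i\Pi_i=0$.
3. Any pairs $(\alpha_i,\beta_i)\in\mathcal S_i$, $i\in\mathcal N$, that fulfill the side condition make $\mu^*$ an FNE and hence solve Problem 1.

*Proof:* Lemma 1 applied to (6) gives $\hat\mu_i=\mu_i^*$ on $\mathcal X$. In Case 1 it also gives $\hat{\bar\theta}_i=\bar\theta_i^*$, so every summand in (7) equals $c_i\theta_i^{(r)*}$. In both cases, therefore, $c_iV_i^*=V_i^0+\vartheta_i^{*\top}\chi_i$ for some $\vartheta_i^*$. Multiplying (3) by $c_i$ yields

$$m_i(x)^\top\eta_i^*=z_i(x)\quad\forall x\in\mathcal X,\qquad \eta_i^*=\operatorname{col}(c_i\alpha_i^*,\,c_i\beta_i^*,\,\vartheta_i^*).\tag{10}$$

Lemma 1 applied to (10) shows that the vectors $v_i(w)$ form the set $\eta_i^*+\ker M_i$ and that each of them solves (8) on all of $\mathcal X$. The first fact gives statement 1, and statement 2 follows because $\ker M_i$ is the range of $\Pi_i$. By the second fact and the side condition, each $\mu_i^*$ is a best response to the others, which is statement 3. ∎

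### B. Verification of the Side Condition

In statement 3, as in [1], optimality is supplied by the side condition. The next lemma, which Theorem 1 does not need, proves optimality directly from an equation that is linear in $\eta$.

*Lemma 2:* Let Assumptions 1–3 hold. Let $\eta\in\eta_i^*+\ker M_i$ have $R_{ii}\succ0$, and let $V=V_i^0+\vartheta^\top\chi_i$. If

$$2R_{ii}\hat\mu_i+G_i^\top\nabla V=0\quad\text{on }\mathcal X,\tag{11}$$

then $\hat\mu_i$ is the unique best response, so $L_i\eta$ fulfills the side condition. In Case 1, (11) is equivalent to

$$r_{ii,j}=1/\|\hat{\bar\theta}_{i,j}\|,\qquad j=1,\dots,p_i.\tag{12}$$

*Proof:* Let an admissible $\mu$ arise from $\hat\mu$ by changing $\hat\mu_i$ to $\hat\mu_i+\delta$. Subtracting (8) and using (11), we get

$$\nabla V^\top f_\mu+\alpha_i^\top(\mu\odot\mu)+\beta_i^\top\psi_i=(2R_{ii}\hat\mu_i+G_i^\top\nabla V)^\top\delta+\delta^\top R_{ii}\delta=\delta^\top R_{ii}\delta.$$

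Integration along (1) gives $J_i^\mu(x_0)=V(x_0)-V(0)+\int_{t_0}^\infty\delta^\top R_{ii}\delta\,\mathrm dt$. This is minimal for all $x_0$ exactly when $\delta\equiv0$.

In Case 1, $G_i^\top\nabla V=c_iG_i^\top\nabla V_i^*=-2c_iR_{ii}^*\mu_i^*$, so (11) means $(R_{ii}-c_iR_{ii}^*)\mu_i^*\equiv0$. No component of $\mu_i^*$ vanishes identically, since otherwise the corresponding block of $\bar\theta_i^*$, padded with zeros, would lie in $\ker M_{u_i}$. Hence (11) means $R_{ii}=c_iR_{ii}^*$, which is (12) by (6). ∎

*Remark 1:* By (4), Lemma 2 applies to $\eta_i^*$. The part of $\mathcal S_i$ that fulfills the side condition thus contains $c_i(\alpha_i^*,\beta_i^*)$, and it equals this point if $L_i\Pi_i=0$. The converse implication holds for $\mathcal S_i$ but can fail for this restricted part (Section V-A).

## IV. Online Convergence Based on the Same Projection

We now prove the online counterpart of Lemma 1 and again apply it to both steps. All signals are measurable, and differential equations hold almost everywhere. A signal *decays* if its norm is at most $Ce^{-\lambda(t-t_0)}$ for some $C,\lambda>0$.

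*Definition 3:* A bounded matrix signal $A(t)$ is *persistently exciting (PE) on a subspace* $W$ if there are $\gamma,T>0$ such that

$$\int_t^{t+T}\|A(s)y\|^2\,\mathrm ds\ge\gamma\|y\|^2\qquad\forall y\in W,\ t\ge t_0.$$

*Lemma 3:* Let $A(t)$ be PE on $W$, let its rows lie in $W$, and let $b(t)=A(t)v^*$. If $\hat A-A$ and $\hat b-b$ decay and $\kappa>0$, then every solution of

$$\dot v=-\kappa\hat A^\top(\hat Av-\hat b)$$

converges exponentially to a point of $v^*+W^\perp$.

*Proof:* Scaling $A,\hat A,b,\hat b$ by $\sqrt\kappa$, we may take $\kappa=1$. Put $e=v-v^*$ and $\rho=\hat b-\hat Av^*$. Then $\rho$ decays and

$$\frac{\mathrm d}{\mathrm dt}\|e\|^2=-2\|\hat Ae\|^2+2\rho^\top\hat Ae\le\tfrac12\|\rho\|^2,$$

so $e$ is bounded. Consequently $\dot e=-A^\top Ae+d$, where $d=(A^\top A-\hat A^\top\hat A)e+\hat A^\top\rho$ decays.

Let $\Pi$ be the orthogonal projector onto $W^\perp$, and let $y=e-\Pi e\in W$. Since $A\Pi=0$, the dynamics decouple:

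$$\Pi\dot e=\Pi d,\qquad \dot y=-A^\top Ay+(I-\Pi)d.\tag{13}$$

Thus $\Pi e$ converges exponentially, and it remains to show that $y$ decays. By variation of constants, it suffices that solutions of $\dot y=-A^\top Ay$ in $W$ decay uniformly in the initial time.

For such a solution, let $E^2=\int_t^{t+T}\|A(s)y(s)\|^2\,\mathrm ds$ and $a=\sup\|A\|$. The Cauchy-Schwarz inequality gives $\|y(s)-y(t)\|\le a\sqrt T E$ on $[t,t+T]$. By Definition 3 and the triangle inequality in $L^2(t,t+T)$,

$$\sqrt\gamma\,\|y(t)\|\le\|A(\cdot)y(t)\|_{L^2}\le(1+a^2T)E.$$

Since $\|y(t+T)\|^2=\|y(t)\|^2-2E^2$, the nonincreasing function $\|y\|^2$ loses at least the fraction $2\gamma/(1+a^2T)^2$ of its value on every interval of length $T$. ∎

The online method of [1] runs the two adaptation laws

$$\dot{\hat{\bar\theta}}_i=-\tau_iA_i(x^*)^\top\big(A_i(x^*)\hat{\bar\theta}_i-u_i^*\big),\tag{14}$$

$$\dot{\hat\eta}_i=-\kappa_i\hat m_i\big(\hat m_i^\top\hat\eta_i-\hat z_i\big)\tag{15}$$

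simultaneously, with constant $\tau_i,\kappa_i>0$. The signals $\hat m_i(t)$ and $\hat z_i(t)$ are the Case 1 expressions (9), formed with the current estimates $\hat{\bar\theta}_j(t)$, $j\in\mathcal N$, and evaluated at a state $\xi(t)$. A block that is momentarily zero contributes zero to (7).

One may take $\xi=x^*$ or a probing signal as in [1, Remark 3]. Both $x^*$ and $\xi$ stay in a compact subset of $\mathcal X$ (in [1], $\mathcal X$ itself is taken to be compact), and state resets are allowed. In this section, $m_i$, $z_i$, $M_i$, $\mathcal S_i$ and the side condition refer to Case 1 with the exact vectors $\bar\theta_j^*$.

*Assumption 4 (cf. [1, Assumptions 8 and 9]):* For each $i$, the signal $A_i(x^*(t))$ is PE on the whole space. The signal $m_i(\xi(t))^\top$ is PE on the largest possible subspace, namely $W_i=\operatorname{span}\{m_i(x):x\in\mathcal X\}$.

*Theorem 2 (cf. [1, Theorem 2]):* Let Assumptions 1, 3 and 4 hold. For arbitrary initial values, $\hat{\bar\theta}_i$ converges exponentially to $\bar\theta_i^*$, and $\hat\eta_i$ converges exponentially to a point of $\eta_i^*+\ker M_i$. In particular, the cost parameters $L_i\hat\eta_i$ converge to a fixed element of $\mathcal S_i$. If these limits fulfill the side condition, they solve Problem 2.

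*Proof:* By (6), Lemma 3 applies to (14) with $\hat A=A$, $\hat b=b$ and $W^\perp=\{0\}$. Hence $\hat{\bar\theta}_j-\bar\theta_j^*$ decays for all $j$. The map (7) is bounded, and it is smooth near $\bar\theta_i^*$, so $\hat\theta_i^{(r)}-c_i\theta_i^{(r)*}$ decays too.

The expressions (9) are polynomials in these estimates whose coefficients are continuous in $\xi$ and hence bounded. Thus $\hat m_i-m_i(\xi)$ and $\hat z_i-z_i(\xi)$ decay. By (10), Lemma 3 applies to (15) with $W=W_i$, and Assumption 3 gives $W_i^\perp=\ker M_i$.

By Lemma 1, the limit is one of the vectors $v_i(w)$ and solves (8) on $\mathcal X$. Under the side condition, $\mu^*$ is therefore an FNE of the limiting game. ∎

*Remark 2:* In [1], the second part of Assumption 4 is phrased through a matrix $T_1$ of highest possible rank $r$ such that $(T_1m_i)^\top$ is PE on $\mathbb R^r$. This property forces $T_1W_i=\mathbb R^r$, so $r\le\dim W_i$. If $r=\dim W_i$, then $T_1$ is merely a choice of coordinates on $W_i$, and we obtain Assumption 4. It makes no difference whether the property is asked of $m_i$ or $\hat m_i$, since a decaying difference preserves it after enlarging $T$.

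The proof in [1] relies on the complementary component $T_2m_i$ tending to zero and on the trajectory visiting saturating points at arbitrarily late times. For a fixed set of such points, this gives $T_2W_i=\{0\}$ and hence $r=\dim W_i$. If "highest possible" is understood only relative to the given signal, the theorem is false (Section V-B).

## V. Analytical Example

Consider one player with $\dot x=u$ on $\mathcal X=[-1,1]$ and running cost $u^2+x^2$. Then $V^*=x^2$ and $\mu^*=-x$. We choose $\phi=x^2$ and omit the player index. Thus $A(x)=-x$ and $\bar\theta^*=c=1$, and any nonzero demonstration puts us in Case 1.

### A. Offline Solution Set

With $\psi=x^2$, we have $m=x^2(1,1)^\top$ and $z=2x^2$. Hence $\mathcal S$ is the line $\alpha+\beta=2$, and $L\Pi\ne0$.

The feedback $u=-kx$ with $k>0$ costs $(\alpha k^2+\beta)x_0^2/(2k)$. At $k=1$, the derivative of this cost in $k$ is $(\alpha-\beta)x_0^2/2$. The GT trajectory is therefore not optimal unless $\alpha=\beta$. Only the point $(1,1)$ of $\mathcal S$, which is the one selected by (12), solves Problem 1.

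This has two consequences for Theorem 1. First, the side condition cannot be read as mere positivity of the weights. Second, the "only if" part of statement 2 must refer to $\mathcal S$ before the side condition is imposed. Neither issue shows in the numerical example of [1], because its kernel vector has no $\alpha$-component, so (12) holds automatically.

### B. Online Excitation

Now let $\psi=(x^2,\,x|x|)^\top$, so that $\eta^*=(1,1,0)^\top$ and $m=(x^2,\,x^2,\,x|x|)^\top$. The points $\pm1$ are saturating, $\ker M$ is spanned by $(1,-1,0)^\top$, and $L=I$.

Take $\xi=x^*$. For $k=1,2,\dots$, reset the state to $1$ at time $2k-2$ and to $-2^{-k}$ at time $2k-1$. Then $A(x^*)$ is PE, and every tail of the trajectory contains saturating points. The regressor is PE on the line through $(1,1,1)^\top$, and its component orthogonal to that line tends to zero. So $r=1$ is the highest rank for this particular signal.

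Let $\kappa=1$, $\hat{\bar\theta}(0)=1$ and $\hat\eta(0)=\eta^*+e_0$ with $e_0=\frac14(0,-1,1)^\top$. The error $e=\hat\eta-\eta^*$ obeys $\dot e=-mm^\top e$, so $\|e\|\le\|e_0\|$. While $x^*>0$, the product $e_0^\top e$ is constant, because $e_0^\top m=0$. On the $k$-th negative segment, $\|m\|^2\le3\cdot16^{-k}$. Therefore

$$e_0^\top e(t)\ge\Big(1-\sum_{k\ge1}3\cdot16^{-k}\Big)\|e_0\|^2=\tfrac45\|e_0\|^2\qquad\forall t\ge0.$$

In contrast, every $e\in\ker M$ with $\|e\|\le\|e_0\|$ satisfies $e_0^\top e\le\frac12\|e_0\|^2$. Hence $\hat\eta$ does not converge to an element of $\mathcal S$.

## VI. Conclusion

For known cost and value function structures, both main theorems of [1] follow from the projector onto the kernel of the data matrix. With saturating data, it describes the offline solution sets. Under Assumption 4, it also decouples the online error dynamics and yields exponential convergence to an element of these sets. That an element reproduces the observed equilibrium requires the side condition, for which (11) and (12) provide explicit sufficient tests. The approximation error analysis of [1] is not addressed here.
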